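\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\colsa}{\textsc{colsa}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\one}{\mathbf 1}
\title{\Large\bf Beyond the pooled benchmark: a sharp second-order bias--variance limit for collaborative Cox regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed methods for the Cox model are judged by how little they lose against an analysis of pooled data. The one-pass sieve method \colsa\ of Hu, Shi and Song assumes that the log baseline hazard has a bounded second derivative, which the partial likelihood never uses. We study how much this assumption is worth. Suppose that the bound is known, the covariates are bounded and of fixed dimension, the average design converges, and a fixed fraction of the $N$ patients are at the first site with full scheduled follow-up. We show that one convex program, applied to the last \colsa\ summary of degree $N^\nu$ with $1/4<\nu<3/10$, estimates a log hazard ratio with mean squared error at most $1-\{5\tau-o(1)\}N^{-1/5}$ times that of pooled Cox regression. The constant $\tau$ is positive exactly when censoring at a fixed time makes the relevant covariate mean of the risk set jump. Conversely, no estimator, even with pooled data, has a better locally uniform trade-off between bias and variance at this order, constants included. For locally worst-case mean squared error, the gain $5\tau$ cannot be increased by more than the factor $\pi^{2/5}<1.59$. For identically distributed patients whose censoring is independent of the covariates, the possible relative gain over the information bound is only $O(1/N)$.
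\end{abstract}

\section{Introduction}

Multicenter studies of time-to-event outcomes often cannot merge their patient records. The standard analysis uses the proportional hazards model \citep{cox}, whose partial likelihood compares each failing patient with everyone still at risk at every site. Methods that distribute or compress this computation aim to reproduce the pooled estimate, either exactly \citep{lu} or to first order \citep{bayle,iash}.

\citet{hu} avoid risk sets altogether. Their \emph{Collaborative Operation of Linked Survival Analysis} (\colsa) approximates the log baseline hazard by a Bernstein polynomial and relays an estimate and an accumulated Hessian from site to site, following \citet{luo}. Their Theorem 2 states that the resulting regression estimator reaches the semiparametric efficiency bound. The partial likelihood reaches the same bound \citep{begun}, so there appears to be no room for improvement. However, \colsa\ assumes that the log baseline hazard has a Lipschitz derivative. Moreover, in Table 1 of \citet{hu} its quadratic version has a slightly smaller mean squared error than the centralized analysis for one of the two reported coefficients, in all three networks. This suggests asking whether smoothness, assumed in order to avoid risk sets, allows a uniform improvement on pooled Cox regression, and how large the improvement can be.

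We answer both questions at relative order $N^{-1/5}$. We assume bounded covariates, a convergent average design, a large and well-followed first site, and a known bound on the second derivative. The answer depends on one constant $\tau\ge0$, built from the jumps of the mean covariate in the risk set. Such jumps occur when follow-up ends at a fixed time for a cohort or a site whose patients differ from the rest. Measure risks in units of the efficiency bound and take the worst case over a small neighborhood of the parameter. Then the smallest variance compatible with a squared bias of $\gamma N^{-1/5}$ is
\begin{equation}\label{frontier}
1-\{6\gamma^{1/6}\tau^{5/6}+o(1)\}N^{-1/5}.
\end{equation}
The lower bound covers all estimators based on pooled data. The matching estimator uses only the final \colsa\ summary. It needs no knowledge of the jumps, and all sites after the first may be as small as one patient. Its mean squared error is at most $1-\{5\tau-o(1)\}N^{-1/5}$, whereas that of pooled Cox regression is $1+o(N^{-1/5})$. When $\tau>0$, the pooled analysis therefore has a deficiency \citep{hl} of order $N^{4/5}$ patients.

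The closest work on the Cox model compares the partial likelihood with a parametric baseline hazard that is correct or nearly so \citep{efron,oakes,jullum}. The information identity \eqref{identity} below comes from that literature. Higher-order studies such as \citet{cheng} and \citet{pierce} concern the accuracy of inference from profile or partial likelihoods. We know of no earlier second-order minimax bound for the coefficient of the right-censored Cox model under a smoothness constraint, whether the data are pooled or distributed.

Several of our ideas come from other models. Smoothing is known to improve the empirical distribution function at second order \citep{reiss,gl}, and second-order minimax theory exists for partially linear and shift models \citep{gh,dgt}. Optimal bias--variance trade-offs in Gaussian models follow from least favorable line segments \citep{donoho,low}. Our final step adapts the penalized residual estimator of \citet{akk} for linear regression; see also \citet{heckman}. What is new here is the evaluation of the frontier for the Cox model, and the proof that a single pass through the sites, with estimated weights, is accurate enough to attain it.

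Section \ref{sec:method} defines the estimator and Section \ref{sec:theory} states the results. Section \ref{sec:example} gives an example, and Section \ref{sec:disc} discusses limitations. All proofs are in the appendices.

\section{Methodology}\label{sec:method}

\subsection{Problem set-up and the pooled benchmark}
There are $N$ independent patients, numbered site by site, at $K\le N$ sites. The allocation to sites is not random. Patient $i$ has covariates $X_i\in\mathbb R^r$ and a censoring time $C_i\in[0,1]$. The law $Q_i$ of $(X_i,C_i)$, called the design, may depend on $i$ and $N$. Given $(X_i,C_i)$, the event time $T_i$ has hazard $\exp\{\eta_0(X_i,t)\}$ on $[0,1]$, where
\[
\eta_0(x,t)=x^\T\beta+g(t).
\]
We observe $X_i$, $Y_i=\min(T_i,C_i)$ and $\Delta_i=\one(T_i\le C_i)$. For fixed $B,L>0$, the parameter $\theta=(\beta,g)$ lies in
\[
\Theta=\{(\beta,g):\ |\beta|\le B,\ \|g\|_\infty\le B,\ \|g''\|_\infty\le L\}.
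\]
Here and below, $\|g''\|_\infty\le L$ means that $g'$ is $L$-Lipschitz. We give $\Theta$ the norm $|\beta|+\|g\|_\infty$, under which it is compact.

The target is the first coordinate $\beta_1$. The benchmark $\hat\beta_{\rm Cox}$ is the first coordinate of the maximum partial likelihood estimator from all $N$ records. So that moments exist, this estimator and ours are truncated to $[-B-1,B+1]$ and set to zero when undefined.

\subsection{Incremental Bernstein summaries}
Let $V$ be the space of functions $v(x,t)=x^\T b+f(t)$, where $f$ is a polynomial of degree at most $p$. Its coordinates are $b$ and the Bernstein coefficients of $f$. We write $v''=f''$. The log-likelihood of site $k$ at $\eta\in V$ is
\[
\sum_{i\in\text{site }k}\Big\{\Delta_i\eta(X_i,Y_i)-\int_0^{Y_i}e^{\eta(X_i,t)}dt\Big\}.
\]
Denote its gradient by $U_k(\eta)[\cdot]$ and its negative Hessian by $H_k(\eta)(\cdot,\cdot)$. The \colsa\ iterate $\tilde\eta_k\in V$ of \citet{hu} solves
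\begin{equation}\label{update}
U_k(\tilde\eta_k)[v]+\sum_{j<k}H_j(\tilde\eta_j)(v,\tilde\eta_{k-1}-\tilde\eta_k)=0\qquad\text{for all }v\in V.
\end{equation}
After one pass, the last site holds $\tilde\eta_K$ and $\hat H=N^{-1}\sum_{k\le K}H_k(\tilde\eta_k)$. We leave this protocol unchanged.

\subsection{Penalized hazard ratio estimator at the last site}
Let $V_0\subset V$ be the subspace with $b_1=0$, and let $x_1\in V$ be the first covariate. Fix a tuning constant $\kappa>0$ and put $\lambda=\kappa/(NL^2)$ and $q=2\lceil\log^2N\rceil$. With $\|\cdot\|_q$ the norm of $L^q[0,1]$, the last site solves the convex program
\begin{equation}\label{program}
\hat J=\min_{v\in x_1+V_0}\big\{\hat H(v,v)+\lambda\|v''\|_q^2\big\}.
\end{equation}
With $\hat v$ the minimizer, it reports
\[
\check\beta_\kappa=\hat H(\hat v,\tilde\eta_K)/\hat J .
\]
For $\lambda=0$ this is the \colsa\ estimate of $\beta_1$. The penalty stops the estimator from spending variance on protection against baseline hazards that are too rough to belong to $\Theta$. The $L^q$ norm is asymptotically equal to the supremum norm on our polynomials. Its smoothness is what keeps the bias stable when $\hat v$ is estimated from the data.

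\section{Large-sample Properties}\label{sec:theory}

\begin{assumption}[Regularity conditions]\label{ass}
\mbox{}
\begin{enumerate}
\item[(a)] The dimension $r$ is fixed and $|X_i|\le1$.
\item[(b)] The average design $\bar Q_N=N^{-1}\sum_iQ_i$ converges in total variation to a law $Q$.
\item[(c)] The smallest eigenvalue of $N^{-1}\sum_{i\in\text{\rm site }1}E\{\one(C_i=1)(1,X_i^\T)^\T(1,X_i^\T)\}$ is bounded away from zero.
\end{enumerate}
\end{assumption}

The assumption covers identically distributed patients with bounded, nondegenerate covariates, a probability of full follow-up bounded below, and a first site of size proportional to $N$. This is essentially the setting of \citet{hu}. It also allows covariate and censoring distributions to differ between sites.

For $j=0,1,2$ let
\[
S^{(j)}(t)=N^{-1}\sum_iX_i^{\otimes j}\one(Y_i\ge t)e^{\eta_0(X_i,t)},\qquad s_N^{(j)}(t)=E\,S^{(j)}(t).
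\]
The event density, the risk-set mean and the information matrix are
\[
w_N=s_N^{(0)},\qquad \bar x_N=s_N^{(1)}/w_N,\qquad \Sigma_N=\int_0^1\big(s_N^{(2)}-w_N\bar x_N^{\otimes2}\big)\,dt.
\]
The efficient information for $\beta_1$ is $I_N=\min\{u^\T\Sigma_Nu:u_1=1\}$, attained at $u_N^*$. The efficiency bound is $\sigma_N^2=1/(NI_N)$. These quantities depend on $\theta$ and $\bar Q_N$. We drop the subscript $N$ when $\bar Q_N$ is replaced by $Q$.

Let $t_1,t_2,\dots$ be the atoms in $(0,1)$ of the censoring time under $Q$. Let $d_j$ be the jump of $a(t)=u^{*\T}\bar x(t)$ at $t_j$, and let $w_j^\pm=w(t_j\pm)$. The cost of smoothing a unit step is
\begin{equation}\label{F}
F(w^-,w^+)=\inf_{\|\chi''\|_\infty\le1}\Big\{w^-\int_{-\infty}^0\chi^2+w^+\int_0^\infty(1-\chi)^2\Big\},
\end{equation}
which is positive and finite. Define
\begin{equation}\label{tau}
A(\theta)=\sum_j|d_j|^{5/2}F(w_j^-,w_j^+),\qquad
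\tau(\theta)=\frac{\{A(\theta)/4\}^{4/5}}{L^{2/5}\,I(\theta)} .
\end{equation}
The function $\tau$ is continuous on $\Theta$, and it is positive exactly when $a$ has a jump in $(0,1)$. From now on,
\[
h=N^{-1/5}.
\]

The first result is a moment version of the classical expansion of \citet{ag}. It shows that pooled Cox regression has no term of order $h$.

\begin{theorem}\label{th:cox}
Under Assumption \ref{ass}, $\MSE_\theta(\hat\beta_{\rm Cox})/\sigma_N^2=1+O(N^{-1/2}\log^2N)$ uniformly over $\Theta$.
\end{theorem}

\begin{theorem}\label{th:upper}
Let Assumption \ref{ass} hold, let $p=\lceil N^\nu\rceil$ with $1/4<\nu<3/10$, and fix $\kappa>0$. For any number of sites, uniformly over $\Theta$,
\[
\frac{\Var_\theta(\check\beta_\kappa)}{\sigma_N^2}=1-6\kappa^{1/5}\tau h+o(h),\qquad
\frac{\Bias_\theta^2(\check\beta_\kappa)}{\sigma_N^2}\le\kappa^{6/5}\tau h+o(h).
\]
For $\kappa=1$, uniformly over $\Theta$,
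\[
\MSE_\theta(\check\beta_\kappa)\le\{1-5\tau h+o(h)\}\MSE_\theta(\hat\beta_{\rm Cox}).
\]
Also for $\kappa=1$, the normal interval $\check\beta_\kappa\pm z_{1-\alpha/2}(N\hat J)^{-1/2}$ has coverage at least $1-\alpha-o(h)$, and $(N\hat J)^{-1}=\{1-5\tau h+o(h)\}\sigma_N^2$ with probability $1-O(N^{-2})$.
\end{theorem}

\begin{theorem}\label{th:lower}
Let Assumption \ref{ass} hold. Let $\theta_0=(\beta_0,g_0)\in\Theta$ satisfy $|\beta_0|<B$ and $\|g_0\|_\infty<B$, and let $\mathcal U$ be any neighborhood of $\theta_0$ in $\Theta$. Let $\hat b_N$ be any estimators of $\beta_1$. They may use the pooled data and know the designs.
\begin{enumerate}
\item[(a)] If $\sup_{\mathcal U}\Bias_\theta^2(\hat b_N)/\sigma_N^2\le\gamma h+o(h)$ for some $\gamma\ge0$, then
\[
\sup_{\mathcal U}\Var_\theta(\hat b_N)/\sigma_N^2\ge1-6\gamma^{1/6}\tau(\theta_0)^{5/6}h-o(h).
\]
\item[(b)] With no condition on the bias,
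\[
\sup_{\mathcal U}\MSE_\theta(\hat b_N)/\sigma_N^2\ge1-5\pi^{2/5}\tau(\theta_0)h-o(h).
\]
\item[(c)] If every $Q_i$ equals $Q$ and $C_i$ is independent of $X_i$, then
\[
\sup_{\mathcal U}\MSE_\theta(\hat b_N)/\sigma_N^2\ge1-O(1/N).
\]
\end{enumerate}
\end{theorem}

Theorems \ref{th:upper} and \ref{th:lower}(a) match for every $\gamma>0$. If $\tau(\theta_0)>0$ and $\kappa^{6/5}\tau(\theta_0)<\gamma$, then $\check\beta_\kappa$ meets the bias constraint on all small neighborhoods. As the neighborhood shrinks and $\kappa$ increases to $\{\gamma/\tau(\theta_0)\}^{5/6}$, its variance gain tends to $6\gamma^{1/6}\tau(\theta_0)^{5/6}$. If $\tau(\theta_0)=0$, both gains tend to zero. This is the precise meaning of \eqref{frontier}.

\section{An Example}\label{sec:example}

Let the patients be identically distributed, with a fixed fraction at the first site and one covariate equal to $0$ or $1$ with equal probability. Patients with $X=0$ are followed to time $1$. Patients with $X=1$ are followed to time $1/2$ or to time $1$, with equal probability. For every $\theta$, the odds $\bar x/(1-\bar x)$ are halved at time $1/2$. Hence $\tau>0$ on $\Theta$, and $\min_\Theta\tau>0$ by compactness.

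By Theorem \ref{th:upper}, for all large $N$ the one-pass estimator with $\kappa=1$ has smaller mean squared error than pooled Cox regression \emph{at every point of $\Theta$ simultaneously}. By Theorem \ref{th:cox}, the pooled analysis needs at least $\{5\tau-o(1)\}N^{4/5}$ further patients to catch up. If both groups instead follow the same censoring schedule, Theorem \ref{th:lower}(c) limits the gain over the efficiency bound to the worth of a bounded number of patients.

Jumps also arise when censoring is independent of the covariates within every site. It suffices that one large site ends follow-up early, and that its surviving patients differ from the others in the hazard-weighted mean of $u^{*\T}X$.

\section{Discussion}\label{sec:disc}

Under the smoothness condition of \citet{hu}, the pooled partial likelihood is not always the best available benchmark. Their summaries already suffice to reach the exact second-order bias--variance frontier of the pooled data. The bound $L$ need not be known exactly. Using $\lambda=1/(NL'^2)$ amounts to $\kappa=(L/L')^2$, and the guaranteed gain $(6-\kappa)\kappa^{1/5}\tau$ is positive whenever $\tau>0$ and $L'>L/\sqrt6$.

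The results have limitations. For mean squared error alone, we locate the optimal constant only between $5\tau$ and $5\pi^{2/5}\tau$. When censoring depends on the covariates but has no interior atoms, we show that the gain is $o(N^{-1/5})$ without finding its order. The results are asymptotic, and $\tau$ can be small. A step made of two parabolic arcs gives $F\le(w^-+w^+)/20$, so $\tau<0.007$ in Section \ref{sec:example} at $\beta=0$, $g=0$, $L=1$. For such designs, Theorem \ref{th:lower} says that little is left to gain. Finally, we transmit the same summaries as \colsa\ and make no formal privacy claim.

\appendix
\section{Preliminaries and approximation lemmas}

Constants $c,C>0$ do not depend on $N$, $K$ or $\theta$. Taylor's formula and the equivalence of norms on affine functions give, on any interval $G$ of length $\ell$,
\begin{equation}\label{interp}
\sup_G|f|+\ell\sup_G|f'|\le C\big(\ell^{-1/2}\|f\|_{L^2(G)}+\ell^2\|f''\|_\infty\big).
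\end{equation}
Thus $g'$ is uniformly bounded on $\Theta$. Applied to $\chi$ on $[-\ell,0]$ and to $1-\chi$ on $[0,\ell]$ with $\ell$ small, \eqref{interp} also shows that $F>0$.

For $\phi(x,t)=x^\T b+f(t)$ with $f$ bounded, put $\|\phi\|^2=|b|^2+\|f\|_2^2$ and $\|\phi\|_\infty=|b|+\|f\|_\infty$. Nikolskii's inequality gives $\|v\|_\infty\le Cp\|v\|$ on $V$. For any bounded function $\phi$ of $(x,t)$ define
\[
R_i(\phi)=\int_0^{Y_i}\phi(X_i,t)e^{\eta_0(X_i,t)}dt,\qquad M_i(\phi)=\Delta_i\phi(X_i,Y_i)-R_i(\phi).
\]
The second quantity is a counting process martingale integral, so $EM_i(\phi)=0$ and $EM_i(\phi)^2=ER_i(\phi^2)$. For functions of the additive form above, the bounds
\begin{equation}\label{sure}
|M_i(\phi)|\le C\|\phi\|_\infty,\qquad R_i(|v\phi|)\le C\|v\|\,\|\phi\|
\end{equation}
hold for every realization. Put $H(v,\phi)=N^{-1}\sum_iER_i(v\phi)$. For $v=x^\T u-f$,
\begin{equation}\label{identity}
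H(v,v)=u^\T\Sigma_Nu+\int_0^1(u^\T\bar x_N-f)^2w_N\,dt .
\end{equation}
Survival to time $1$ has probability bounded below. Assumption \ref{ass}(c) therefore gives $w_N\ge c$ and $H(v,v)\ge c\|v\|^2$, and so the eigenvalues of $\Sigma_N$ are bounded below.

We also have
\[
s_N^{(j)}(t)=\int x^{\otimes j}\one(z\ge t)\exp\Big\{\eta_0(x,t)-\int_0^te^{\eta_0(x,y)}dy\Big\}\,d\bar Q_N(x,z).
\]
Hence $w_N$ and $\bar x_N$ are left-continuous with uniformly bounded variation. If $\theta_N\to\theta$, their versions at $\theta_N$ converge uniformly to $w$ and $\bar x$ at $\theta$, and $I_N\to I$ and $u_N^*\to u^*$. Moreover, $\sup_\Theta|d_j|$ is at most $C$ times the mass of the atom $t_j$. The function $F$ is concave, hence continuous, on $(0,\infty)^2$. By dominated convergence, $A$ and $\tau$ are continuous.

\begin{lemma}\label{lem:poly}
If $\|f''\|_\infty\le m$ on $[0,1]$ and $p\ge2$, some polynomial $f_p$ of degree at most $p$ satisfies $\|f-f_p\|_\infty\le Cmp^{-2}$ and $\|f_p''\|_\infty\le(1+2^{1-p})m$. Also, uniformly over polynomials $P$ of degree at most $p\le N$,
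\[
\{1-o(1)\}\|P\|_\infty\le\|P\|_q\le\|P\|_\infty .
\]
\end{lemma}

\begin{proof}
Extend $f$ to $\mathbb R$ by its tangents at the endpoints. The even probability density $k(y)\propto\{\sin(y/4)/y\}^4$ has exponential type $1$ and a finite second moment. Let $f^\circ$ be the convolution of $f$ with $\zeta k(\zeta\,\cdot)$, where $\zeta=(p-1)/6$. Then $|f^\circ-f|\le Cm\zeta^{-2}$. The function $(f^\circ)''$ has exponential type $\zeta$ and is bounded by $m$ on $\mathbb R$, so Bernstein's inequality gives $|(f^\circ)^{(p+1)}|\le m\zeta^{p-1}$. Let $f_p$ be the Taylor polynomial of $f^\circ$ of degree $p$ at $0$. On $[0,1]$,
\[
|(f^\circ-f_p)''|\le m\zeta^{p-1}/(p-1)!\le m(e/6)^{p-1}\le2^{1-p}m .
\]
Integrating twice proves the first claim.

By Markov's inequality $\|P'\|_\infty\le2p^2\|P\|_\infty$, we have $|P|\ge(1-1/q)\|P\|_\infty$ on an interval of length $1/(2p^2q)$. Since $(2p^2q)^{1/q}\to1$, the second claim follows.
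\end{proof}

\begin{lemma}\label{lem:jump}
Let $\theta_N\to\theta$, $u_N\to u^*(\theta)$ and $m_N\to\infty$. Evaluate $a_N=u_N^\T\bar x_N$ and $w_N$ at $\theta_N$, and put $D_N(f)=m_N^{1/2}\int_0^1(a_N-f)^2w_N$.
\begin{enumerate}
\item[(a)] If $\|f_N''\|_\infty\le m_N$, then $\liminf D_N(f_N)\ge A(\theta)$.
\item[(b)] Let $0<\varepsilon<1$, and choose $j_0$ so that $\sup_\Theta|d_j|<\varepsilon$ for $j>j_0$. There is a bounded sequence $f_N$ with
\[
\|f_N''\|_\infty\le m_N,\qquad\limsup D_N(f_N)\le A(\theta)+C_*\varepsilon^{1/2}.
\]
Outside any fixed open set containing $t_1,\dots,t_{j_0}$, it satisfies $|f_N''|\le C_*\varepsilon m_N$ for large $N$. The constant $C_*$ does not depend on $\theta$ or $\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Ignore indices with $d_j=0$ and put $\ell_j=(|d_j|/m_N)^{1/2}$. Note that $m_N^{1/2}d_j^2\ell_j=|d_j|^{5/2}$.

(a) Pass to a subsequence along which $D_N(f_N)$ tends to its lower limit, which we may assume finite. The functions
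\[
\chi_{N,j}(y)=\{f_N(t_j+\ell_jy)-a(t_j-)\}/d_j
\]
satisfy $|\chi_{N,j}''|\le1$. The same rescaling of $a_N$ tends to $\one(y>0)$, and $w_N(t_j+\ell_jy)$ tends to $w_j^\pm$, uniformly for bounded $y\neq0$. Thus $\chi_{N,j}$ is locally bounded in $L^2$. By \eqref{interp} and the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a function admissible in \eqref{F}. For finitely many $j$ and fixed $R$, the windows $|t-t_j|\le R\ell_j$ are eventually disjoint. Restrict the integral to these windows and take the limit. Then let $R$, and finally the number of jumps, increase.

(b) For $j\le j_0$ choose $\chi_j$ within $\varepsilon$ of the infimum in \eqref{F}. The difference $\chi_j-\one(y>0)$ is square integrable. By \eqref{interp} with $\ell$ arbitrarily small, it tends to zero at $\pm\infty$, and so does its derivative. Multiplying the difference by a smooth cutoff far from the origin, we may assume that it has compact support and that $|\chi_j''|\le1+\varepsilon$. This does not increase the cost.

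Let $a_N^\circ=a_N-\sum_{j\le j_0}d_j\one(t>t_j)$, extended outside $(0,1)$ by its one-sided limits, and put $\ell=m_N^{-1/2}$. All jumps of the uniform limit of $a_N^\circ$ are smaller than $\varepsilon$. By compactness, for large $N$ the oscillation of $a_N^\circ$ on every interval of length $2\ell$ is at most $2\varepsilon$. Let $f_N^\circ$ be its convolution with a fixed smooth density rescaled to $[-\ell,\ell]$. Then
\[
|(f_N^\circ)''|\le C\varepsilon m_N,\qquad
\|a_N^\circ-f_N^\circ\|_2^2\le\|a_N^\circ-f_N^\circ\|_\infty\|a_N^\circ-f_N^\circ\|_1\le C\varepsilon\ell,
\]
where the $L^1$ bound uses bounded variation. Set
\[
f_N(t)=f_N^\circ(t)+\sum_{j\le j_0}d_j\chi_j\{(t-t_j)/\ell_j\}.
\]
The summands differ from steps only on disjoint intervals that shrink to the $t_j$. Hence $|f_N''|\le(1+C\varepsilon)m_N$, and the triangle inequality gives $\limsup D_N(f_N)^{1/2}\le(A+C\varepsilon)^{1/2}+C\varepsilon^{1/2}$. To finish, carry out this construction with $m_N/(1+C\varepsilon)$ in place of $m_N$.
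\end{proof}

\section{Proof of Theorem \ref{th:cox}}

We use the following inequality. Suppose that a martingale starting at zero has increments bounded by $b_1$ and total conditional variance at most $b_2$. Then
\begin{equation}\label{bern}
P(\text{its norm ever exceeds }y)\le2\exp\{-y^2/(2b_2+2b_1y)\}.
\end{equation}
This holds in discrete time in a Hilbert space \citep{pinelis}, and in continuous time for real martingales, with jumps in place of increments \citep{geer}. Applied in $L^2[0,1]$, it shows that with probability $1-O(N^{-2})$,
\begin{equation}\label{E0}
\|S^{(j)}-s_N^{(j)}\|_2\le N^{-1/2}\log N,\qquad j=0,1,2.
\end{equation}

Let $\bar X=S^{(1)}/S^{(0)}$ and $W=S^{(2)}/S^{(0)}-\bar X^{\otimes2}$, both set to zero on empty risk sets. They are bounded and predictable, and
\[
\bar X-\bar x_N=\{S^{(1)}-s_N^{(1)}-\bar X(S^{(0)}-w_N)\}/w_N .
\]
The partial likelihood score at the true $\beta$ is $U=\sum_iM_i(x-\bar X)$. The sum $U^\circ=\sum_iM_i(x-\bar x_N)$ has mean zero and variance $N\Sigma_N$. By the martingale isometry,
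\[
E|U-U^\circ|^2=NE\int|\bar X-\bar x_N|^2S^{(0)}=O(1).
\]

The observed information at $\beta$ is $\sum_iM_i(W)+N\int WS^{(0)}$. By \eqref{bern} and \eqref{E0}, with probability $1-O(N^{-2})$ it equals $N\Sigma_N+O(N^{1/2}\log N)$, and $U=O(N^{1/2}\log N)$. The log partial likelihood is concave and its third derivatives are bounded by $CN$. On this event its maximizer therefore exists and equals $\beta+(N\Sigma_N)^{-1}U+O(N^{-1}\log^2N)$. Off the event, the truncated estimator and $U/N$ are bounded. Thus
\[
N^{1/2}(\hat\beta_{\rm Cox}-\beta_1)-N^{-1/2}(\Sigma_N^{-1}U^\circ)_1
\]
has $L^2$ norm $O(N^{-1/2}\log^2N)$. The subtracted term has mean zero and variance $1/I_N$. \qed

\section{Proof of Theorem \ref{th:upper}}

Put $\omega=(p/N)^{1/2}\log N$. The condition $1/4<\nu<3/10$ gives
\begin{equation}\label{rates}
p\omega\to0,\qquad N^{1/2}p^{-2}\to0,\qquad N^{1/2}\omega^2+q^{1/2}\omega=o(h).
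\end{equation}
Let $\eta_p=x^\T\beta+g_p\in V$, with $g_p$ from Lemma \ref{lem:poly}.

\subsection{The population program}
Let $v_N$ and $J_N$ be the minimizer and the minimum in \eqref{program} with $H$ in place of $\hat H$. Put $\mu_N=\|v_N''\|_q$.

\begin{lemma}\label{lem:pop}
Uniformly over $\Theta$,
\[
J_N/I_N=1+5\kappa^{1/5}\tau h+o(h),\qquad\lambda\mu_N^2/I_N=\kappa^{1/5}\tau h+o(h).
\]
Moreover $\|v_N\|_\infty\le C$, and $|H(v_N,\phi)|\le Ch^{1/2}\|\phi\|$ when $\phi$ depends only on $t$.
\end{lemma}

\begin{proof}
By compactness of $\Theta$ and continuity of $\tau$, it suffices to consider sequences $\theta_N\to\theta$. Let
\begin{equation}\label{Phi}
\Phi_\kappa(y)=Ay^{-1/2}+\kappa L^{-2}y^2,\qquad\text{so that}\qquad\inf_{y>0}\Phi_\kappa(y)=5\kappa^{1/5}I\tau .
\end{equation}
If $A>0$, the unique minimizer $y_*$ satisfies $\kappa L^{-2}y_*^2=\kappa^{1/5}I\tau$.

Fix $y>0$. Apply Lemma \ref{lem:jump}(b) with $u_N=u_N^*$ and $m_N=yh^{-2}$, and note that $\lambda m_N^2=\kappa L^{-2}y^2h$. Replace the resulting function by the polynomial of Lemma \ref{lem:poly}. This changes it by $O(h^{-2}p^{-2})=o(h^{1/2})$. Using \eqref{identity}, letting $\varepsilon\to0$ and optimizing over $y$, we get
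\begin{equation}\label{limsup}
\limsup(J_N-I_N)/h\le\inf\Phi_\kappa .
\end{equation}

Now write $v_N=x^\T u_N-f_N$. By \eqref{identity} and \eqref{limsup},
\[
|u_N-u_N^*|^2=O(h),\qquad\|u_N^\T\bar x_N-f_N\|_2^2=O(h),\qquad\mu_N=O(h^{-2}).
\]
Also $\|f_N''\|_\infty=\{1+o(1)\}\mu_N$ by Lemma \ref{lem:poly}. Inequality \eqref{interp} with $\ell=h$ now bounds $\|v_N\|_\infty$. The last claim of the lemma follows from $H(v_N,\phi)=\int(u_N^\T\bar x_N-f_N)\phi\,w_N$.

Suppose that $h^2\mu_N\to y$ along a subsequence. For every $y'>y$, Lemma \ref{lem:jump}(a) with $m_N=y'h^{-2}$ gives
\[
\liminf(J_N-I_N)/h\ge Ay'^{-1/2}+\kappa L^{-2}y^2 .
\]
Comparison with \eqref{limsup} forces $y=y_*$ if $A>0$ and $y=0$ if $A=0$. Both expansions follow.
\end{proof}

\subsection{The incremental path}
Write $R^k$ and $M^k$ for the sums of $R_i$ and $M_i$ over site $k$, and put $M=\sum_kM^k$. Let $\mathcal E$ be the event that \eqref{E0} holds and that
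\begin{equation}\label{E1}
\max_k\Big|\sum_{j\le k}M^j(v)\Big|\le N\omega\|v\|,\qquad R^1(\phi^2)\ge cN\|\phi\|^2
\end{equation}
for all $v\in V$ and all $\phi=x^\T b+f$.

We have $P(\mathcal E^c)=O(N^{-2})$. Indeed, as a functional on the Hilbert space $V$, $M_i$ has norm at most $Cp$. Summing over an orthonormal basis shows that its expected squared norm is at most $Cp$. So \eqref{bern} gives the first part of \eqref{E1}. The second part follows from Assumption \ref{ass}(c) and \eqref{bern}, applied to the matrix $\sum_{i\in\text{site }1}\one(Y_i=1)(1,X_i^\T)^\T(1,X_i^\T)$.

Put $\delta_k=\tilde\eta_k-\eta_0$. Then $\hat H(v,\phi)=N^{-1}\sum_kR^k(e^{\delta_k}v\phi)$. This formula extends $\hat H$ to all $\phi=x^\T b+f$ with $f$ bounded.

\begin{lemma}\label{lem:path}
For large $N$, on $\mathcal E$, every update \eqref{update} has a unique solution. For $v\in V$ and $\phi$ as above,
\begin{gather}
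|\hat H(v,\delta_K)-N^{-1}M(v)|\le C\omega^2\|v\|_\infty,\label{linear}\\
|(\hat H-H)(v,\phi)|\le C\omega\|v\|_\infty\|\phi\|,\qquad c\|\phi\|^2\le\hat H(\phi,\phi)\le C\|\phi\|^2.\label{hess}
\end{gather}
\end{lemma}

\begin{proof}
Let $G_k(\eta)[v]$ be the left side of \eqref{update} with $\eta$ in place of $\tilde\eta_k$. If the earlier updates exist, then by induction
\[
G_k(\eta)[v]=U_k(\eta)[v]+\sum_{j<k}\{U_j(\tilde\eta_j)[v]+H_j(\tilde\eta_j)(v,\tilde\eta_j-\eta)\}.
\]
To see this, note that the sum is affine in $\eta$ with the required slope, and that at $\eta=\tilde\eta_{k-1}$ it equals $G_{k-1}(\tilde\eta_{k-1})[v]=0$.

We have $U_k(\eta_0+\delta)[v]=M^k(v)-R^k\{v(e^\delta-1)\}$. Put $\psi(y)=1-e^y+ye^y$, so that $|\psi(y)|\le Cy^2$ for $|y|\le1$. Then
\begin{equation}\label{G}
G_k(\eta_0+\delta)[v]=\sum_{j\le k}M^j(v)+\sum_{j<k}R^j\{v\psi(\delta_j)\}-\sum_{j<k}R^j(e^{\delta_j}v\delta)-R^k\{v(e^\delta-1)\}.
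\end{equation}

Fix $D\ge1$ and suppose that $\|\tilde\eta_j-\eta_p\|\le D\omega$ for all $j<k$. Take $v\in V$ with $\|v\|=D\omega$, and let $\delta=v+\eta_p-\eta_0$. By \eqref{rates}, for $N$ beyond a threshold that does not depend on $k$, the functions $\delta$ and $\delta_j$ are bounded by $1$, and $\|\delta_j\|\le2D\omega$. In particular $e^{\delta_j}$ and $(e^\delta-1)/\delta$ lie in $[e^{-1},e]$. Among the negative terms in $v^2$ in \eqref{G}, keep only that of site 1. Then \eqref{sure} and \eqref{E1} give
\[
N^{-1}G_k(\eta_p+v)[v]\le D\omega^2+CpD^3\omega^3+Cp^{-2}D\omega-cD^2\omega^2,
\]
with $c,C$ independent of $D$. Choose $D>2/c$. By \eqref{rates}, the right side is negative for large $N$.

Because of the contribution of site 1, $G_k$ is the gradient of a strictly concave function. Its maximum over the ball $\|\eta-\eta_p\|\le D\omega$ is thus interior, and is the unique root of $G_k$. By induction, $\|\delta_k\|\le C\omega$ and $\|\delta_k\|_\infty\le1$ for all $k$.

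At $k=K$ and $\delta=\delta_K$, equation \eqref{G} reads
\[
N\hat H(v,\delta_K)=M(v)+\sum_{j\le K}R^j\{v\psi(\delta_j)\},
\]
which gives \eqref{linear}. By \eqref{sure}, replacing each $e^{\delta_k}$ by $1$ changes $\hat H(v,\phi)$ by at most $C\omega\|v\|_\infty\|\phi\|$. By \eqref{E0}, the result is within the same distance of $H(v,\phi)$. The bounds on $\hat H(\phi,\phi)$ follow from \eqref{sure} and \eqref{E1}.
\end{proof}

\subsection{Stability of the estimated weights}
Bound \eqref{hess} alone is too weak to control the bias, because $\omega$ is larger than $N^{-1/2}$. The next lemma gains the missing factor from the penalty.

\begin{lemma}\label{lem:stab}
For large $N$, on $\mathcal E$,
\[
\|\hat v-v_N\|\le C\omega,\qquad\|\hat v\|_\infty\le C,\qquad\hat J=\hat H(\hat v,x_1)=J_N+O(\omega).
\]
For all $\phi\in V_0$,
\[
|H(v_N,\phi)|\le\lambda\mu_N\|\phi''\|_q,\qquad|\hat H(\hat v,\phi)-H(v_N,\phi)|\le C(\lambda q)^{1/2}\omega\|\phi''\|_q .
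\]
\end{lemma}

\begin{proof}
Let $\Omega(z)=\frac12\|z\|_q^2$, with derivative $\Omega'_z[y]=\|z\|_q^{2-q}\int z^{q-1}y$ and $\Omega'_0=0$. Write $\|\cdot\|_*$ for the dual norm. H\"older's inequality gives $\|\Omega'_z\|_*\le\|z\|_q$. It also bounds the second derivative of $\Omega$ in direction $y$ by $(q-1)\|y\|_q^2$.

We recall the standard co-coercivity argument. The convex function $\Omega-\Omega'_z$ is minimized at $z$. Minimizing its quadratic upper bound around another point $y$ gives
\[
\Omega(y)-\Omega(z)-\Omega'_z[y-z]\ge\|\Omega'_y-\Omega'_z\|_*^2/\{2(q-1)\}.
\]
Exchange $y$ and $z$ and add, to obtain
\begin{equation}\label{coco}
(\Omega'_y-\Omega'_z)[y-z]\ge\|\Omega'_y-\Omega'_z\|_*^2/q .
\end{equation}

The first-order conditions of the two programs are
\begin{equation}\label{foc}
\hat H(\hat v,\phi)=-\lambda\Omega'_{\hat v''}[\phi''],\qquad H(v_N,\phi)=-\lambda\Omega'_{v_N''}[\phi''],\qquad\phi\in V_0 .
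\end{equation}
Subtract them at $\phi=\hat v-v_N$, and use \eqref{hess} and \eqref{coco}:
\[
c\|\hat v-v_N\|^2+\frac\lambda q\|\Omega'_{\hat v''}-\Omega'_{v_N''}\|_*^2\le|(\hat H-H)(v_N,\hat v-v_N)|\le C\omega\|\hat v-v_N\| .
\]
Thus $\|\hat v-v_N\|\le C\omega$ and $\lambda\|\Omega'_{\hat v''}-\Omega'_{v_N''}\|_*\le C(\lambda q)^{1/2}\omega$. With \eqref{foc}, this proves both bounds for $\phi\in V_0$. Also $\|\hat v-v_N\|_\infty\le Cp\omega\to0$.

Finally, take $\phi=\hat v-x_1$ and $\phi=v_N-x_1$ in \eqref{foc}. Since $\Omega'_z[z]=\|z\|_q^2$, we get $\hat J=\hat H(\hat v,x_1)$ and $J_N=H(v_N,x_1)$. These differ by $O(\omega)$, by \eqref{hess}.
\end{proof}

\subsection{Risk and coverage}
Let $\phi_0=\eta_p-\beta_1x_1\in V_0$. Since $\hat J=\hat H(\hat v,x_1)$, the estimator before truncation satisfies
\[
\hat J(\check\beta_\kappa-\beta_1)=\hat H(\hat v,\delta_K)+\hat H(\hat v,\eta_0-\eta_p)+\hat H(\hat v,\phi_0).
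\]
On $\mathcal E$, Lemmas \ref{lem:path} and \ref{lem:stab}, together with \eqref{E1} applied to $\hat v-v_N$, give
\begin{align*}
\hat H(\hat v,\delta_K)&=N^{-1}M(v_N)+O(\omega^2),\\
\hat H(\hat v,\eta_0-\eta_p)&=H(v_N,\eta_0-\eta_p)+O(\omega p^{-2}),\\
\hat H(\hat v,\phi_0)&=H(v_N,\phi_0)+O(N^{-1/2}q^{1/2}\omega).
\end{align*}
Define $Z=N^{-1/2}M(v_N)$ and the nonrandom number $b_N=N^{1/2}H(v_N,\eta_0-\beta_1x_1)$. Then $EZ=0$ and $\Var Z=J_N-\lambda\mu_N^2$. By Lemmas \ref{lem:poly}, \ref{lem:pop} and \ref{lem:stab},
\[
|b_N|\le N^{1/2}\lambda\mu_NL(1+2^{1-p})+CN^{1/2}p^{-2}h^{1/2},\qquad\text{so}\qquad b_N^2\le\kappa\lambda\mu_N^2+o(h).
\]

On $\mathcal E$ we have $|Z|\le CN^{1/2}\omega$. Hence the truncation is inactive, and replacing $\hat J$ by $J_N$ in $(Z+b_N)/\hat J$ costs $O(N^{1/2}\omega^2)$. By \eqref{rates},
\[
N^{1/2}(\check\beta_\kappa-\beta_1)=(Z+b_N)/J_N+\mathrm{Rem},
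\]
where $|\mathrm{Rem}|$ is bounded on $\mathcal E$ by a nonrandom $o(h)$. Off $\mathcal E$ it is at most $CN^{1/2}$. Thus $E\,\mathrm{Rem}^2=o(h^2)$, and
\[
\frac{\Var(\check\beta_\kappa)}{\sigma_N^2}=\frac{I_N(J_N-\lambda\mu_N^2)}{J_N^2}+o(h),\qquad
\frac{\Bias^2(\check\beta_\kappa)}{\sigma_N^2}\le\frac{\kappa I_N\lambda\mu_N^2}{J_N^2}+o(h).
\]
Lemma \ref{lem:pop} gives the stated expansions. Theorem \ref{th:cox} then gives the comparison with $\hat\beta_{\rm Cox}$.

Let $\kappa=1$. The expansion of $(N\hat J)^{-1}$ holds on $\mathcal E$ by Lemmas \ref{lem:pop} and \ref{lem:stab}. On the same event,
\[
(N\hat J)^{1/2}(\check\beta_\kappa-\beta_1)=(Z+b_N)/J_N^{1/2}+o(h).
\]
The summands of $Z$ are independent and bounded by $CN^{-1/2}$. By the Berry--Esseen theorem, treating $Z$ as normal changes the coverage by $O(N^{-1/2})$. Write $z=z_{1-\alpha/2}$ and let $\varphi$ be the standard normal density. Taylor expansion gives the coverage
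\[
1-\alpha+z\varphi(z)(\lambda\mu_N^2-b_N^2)/J_N+o(h)\ \ge\ 1-\alpha-o(h).
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{th:lower}}

We use paths $\theta_s$, $|s|\le\rho$, along which the target is $\beta_{01}+s$. If the log hazard has derivative $v$ in $s$, the score is $\sum_iM_i(v)$ and the Fisher information is $\mathcal J(s)=NH(v,v)$, both evaluated at $\theta_s$. For fixed $N$, the likelihood ratios and their derivatives are bounded on our paths. We may therefore differentiate under the expectation, and we may assume that $\hat b_N$ has finite second moments.

Let $\varpi(s)=\rho^{-1}\cos^2\{\pi s/(2\rho)\}$, a density on $[-\rho,\rho]$ with $\int\varpi'^2/\varpi=\pi^2/\rho^2$. Integration by parts gives
\[
\int E_s\Big[(\hat b_N-\beta_{01}-s)\Big\{\sum_iM_i(v)+\frac{\varpi'}{\varpi}\Big\}\Big]\varpi\,ds=1 .
\]
The Cauchy--Schwarz inequality then yields a weighted van Trees inequality \citep{gill}:
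\begin{equation}\label{vt}
\sup_s\frac{\MSE_{\theta_s}(\hat b_N)}{\sigma_N^2(\theta_s)}\ge\Big[\int\sigma_N^2(\theta_s)\{\mathcal J(s)+(\varpi'/\varpi)^2\}\varpi\,ds\Big]^{-1}.
\end{equation}

\paragraph{The path for (a) and (b).}
Fix $y>0$ and a small $\varepsilon>0$, and take $j_0$ as in Lemma \ref{lem:jump}(b). Let $O$ be an open set of measure at most $\varepsilon$ that contains $t_1,\dots,t_{j_0}$. Let $g_\varepsilon$ have the same value and slope as $g_0$ at $0$, with
\[
g_\varepsilon''=(1-C_*\varepsilon)\,g_0''\,\one_{O^c}.
\]
Then $\theta^\varepsilon=(\beta_0,g_\varepsilon)$ tends to $\theta_0$ as $\varepsilon\to0$.

Apply Lemma \ref{lem:jump}(b) at the fixed parameter $\theta^\varepsilon$, with $u_N=u_N^*(\theta^\varepsilon)$ and $m_N=yh^{-2}$. Set
\[
\theta_s=(\beta_0+su_N,\ g_\varepsilon-sf_N),\qquad|s|\le\rho=L/m_N=Lh^2/y .
\]
For large $N$, $|g_\varepsilon''-sf_N''|$ is at most $L$ on $O$ and at most $(1-C_*\varepsilon)L+C_*\varepsilon L=L$ off $O$. The path stays within $O(h^2)$ of $\theta^\varepsilon$. It therefore lies in $\mathcal U$ when $\varepsilon$ is small and $N$ is large.

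Along the path, the density that defines the quadratic form $H$ changes by a factor $1+O(h^2)$. So do $H$ and its constrained minimum $I_N$. Put $I_\varepsilon=I(\theta^\varepsilon)$ and $A_\varepsilon=A(\theta^\varepsilon)+C_*\varepsilon^{1/2}$. By \eqref{identity}, uniformly in $s$,
\begin{equation}\label{info}
\sigma_N^2(\theta_s)\mathcal J(s)\le1+A_\varepsilon y^{-1/2}h/I_\varepsilon+o(h),\qquad\sigma_N^2(\theta_s)=\{1+o(1)\}h^5/I_\varepsilon .
\end{equation}
As $\varepsilon\to0$, $I_\varepsilon\to I(\theta_0)$ and $A_\varepsilon\to A(\theta_0)$.

\paragraph{Part (a).}
The bias $b(s)$ along the path satisfies $|b(s)|\le\{(\gamma/I_\varepsilon)^{1/2}+o(1)\}h^3$. By the mean value theorem, some $s\in(-\rho,\rho)$ has
\[
b'(s)\ge-\rho^{-1}\sup|b|\ge-(\gamma/I_\varepsilon)^{1/2}yh/L-o(h).
\]
At this point the Cram\'er--Rao inequality $\Var(\hat b_N)\ge\{1+b'(s)\}^2/\mathcal J(s)$ and \eqref{info} give
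\[
\liminf h^{-1}\Big\{\sup_{\mathcal U}\frac{\Var_\theta(\hat b_N)}{\sigma_N^2}-1\Big\}\ge-\frac{2\gamma^{1/2}y}{I_\varepsilon^{1/2}L}-\frac{A_\varepsilon}{I_\varepsilon y^{1/2}} .
\]
Let $\varepsilon\to0$ and optimize over $y$, using $\inf_{y>0}(c_1y+c_2y^{-1/2})=3c_1^{1/3}(c_2/2)^{2/3}$. At $\theta_0$, the right side becomes
\[
-6\gamma^{1/6}(A/4)^{2/3}L^{-1/3}I^{-5/6}=-6\gamma^{1/6}\tau^{5/6}.
\]

\paragraph{Part (b).}
By \eqref{vt} and \eqref{info},
\[
\liminf h^{-1}\Big\{\sup_{\mathcal U}\frac{\MSE_\theta(\hat b_N)}{\sigma_N^2}-1\Big\}\ge-\frac{A_\varepsilon y^{-1/2}+\pi^2L^{-2}y^2}{I_\varepsilon}.
\]
Let $\varepsilon\to0$ and use \eqref{Phi} with $\kappa=\pi^2$.

\paragraph{Part (c).}
Here $I_N=I$, and the censoring distribution cancels from the risk-set mean:
\[
\bar x(t)=\Psi\Big(\beta,\int_0^te^{g}\Big),\qquad
\Psi(\beta,z)=\frac{E\{X\exp(X^\T\beta-ze^{X^\T\beta})\}}{E\exp(X^\T\beta-ze^{X^\T\beta})}.
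\]
The function $\Psi$ is smooth, and $\Sigma$ is positive definite and locally Lipschitz in $\theta$. Hence $\theta\mapsto(u^*,-u^{*\T}\bar x)$ is a locally Lipschitz vector field on the Banach space $\mathbb R^r\times W^{2,\infty}[0,1]$.

For small $\varepsilon$, the point $(\beta_0,(1-\varepsilon)g_0)$ is interior to $\mathcal U$ in this space. The integral curve through it stays in $\mathcal U$ for $|s|\le\rho$, where $\rho>0$ does not depend on $N$. Since $u_1^*=1$, the target along the curve is $\beta_{01}+s$. By \eqref{identity}, $\mathcal J(s)=NI(\theta_s)$ exactly. The right side of \eqref{vt} is therefore at least $\{1+C/(N\rho^2)\}^{-1}$. \qed

\end{document}
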